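# One-Bit Null Space Tracking and its Optimal Throughput in Slow Band-Limited Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a MIMO cognitive radio Secondary User (SU) can transmit when its interference channel to the Primary User (PU) varies in time. The SU observes only one bit per transmission cycle, which tells whether its interference went up or down. The bit is an exact comparison that is then flipped with probability $p<1/2$. The SU has $n$ antennas, the PU has $r<n$, and the fading is spatially i.i.d. Rayleigh with a known Doppler spectrum, such as Clarke's, that fills a band of normalized width $W$. Under a power limit $P\ge1$ and a unit limit on the mean interference, we show that as $W\to0$ the optimal throughput is

$$(n-r)\min\Big\{\log_2P,\ \frac{1-h_2(p)}{nrW}\Big\}+o(1/W),$$

where $h_2$ is the binary entropy. One-bit comparisons can therefore sustain nulls that are exponentially deep in $1/W$.

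The lower bound is attained by a causal algorithm, which is not computationally efficient. The upper bound holds even if the PU knows the whole future of the channel and chooses its bit to help the SU. To first order, cooperation of this kind gains nothing. We also show that, for $p=0$ and unlimited power, a throughput of order $1/W$ remains attainable when the comparisons are reliable only for changes that exceed a fixed ratio.

## I. Introduction

An underlay cognitive radio shares a band with a licensed PU on condition that it respects an interference limit. A multi-antenna SU can do so at high power by transmitting in the null space of its channel to the PU receiver. The difficulty is that a legacy PU will not measure this channel for it. Noam and Goldsmith showed that the null space can be learned blindly, first from a monotone function of the PU's signal to interference plus noise ratio (SINR) [2], and then from one bit per transmission cycle (TC) that reports a rise or a fall in the interference [1]. Xu and Zhang [3] applied a cutting-plane method to the same kind of bit.

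The guarantees in these works concern a fixed channel, whereas a null in a fading channel begins to fill in as soon as it is learned. In [1], time variation, noise and SINR granularity are examined by simulation, and their analysis is left open. Tracking algorithms were proposed by Manolakos et al. [4] for null spaces and by Banister and Zeidler [5] for beamforming. However, we know of no result that says how deep a null one bit per TC can sustain at a given Doppler spread, or how much is lost because the PU does not cooperate.

Two other lines of work are related. In limited feedback, a cooperative receiver estimates the channel and describes it to the transmitter. Jindal [6] showed that about $(n-1)\log_2P$ bits per fading block suffice for zero-forcing toward a single-antenna receiver. Caire et al. [7], building on Lapidoth [8], exploited the predictability of band-limited fading to overcome feedback delay. In quantization theory, Güntürk [9] showed that one-bit samples can represent a band-limited signal with an error that is exponentially small in the oversampling ratio. In both settings the bits come from a designed encoder that observes the signal. In ours there is no such encoder. The SU can only compare two consecutive values of a quadratic form, and the signals with which it probes must also carry its data and protect the PU.

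This paper makes three contributions, all for the Rayleigh model of Section II in the limit $W\to0$. The first is a tracking algorithm that attains the throughput in the abstract. The second is a matching converse, valid for every transmit covariance policy and every cooperative one-bit feedback. Together they show that a moving null space costs $nr$ complex dimensions per coherence time, although a fixed one has only $r(n-r)$. The third is that, in the absence of bit flips, exponentially deep nulls survive a coarse resolution of the comparisons.

## II. The One-Bit Null Space Tracking Problem

Let $t$ index the TCs, and let $H(t)\in\mathbb C^{r\times n}$ be the interference channel, taken to be constant within a TC. We assume $1\le r<n$ and write $d=n-r$. The entries of $H$ are independent, unit-variance, circularly symmetric stationary Gaussian processes. Their common spectral density satisfies, for a fixed $s_0>0$,

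$$S(f)=0\ \text{ for } W/2<|f|\le 1/2,\qquad S(f)\ge s_0/W\ \text{ for } |f|<W/2. \tag{1}$$

Clarke's spectrum satisfies (1) with $s_0=2/\pi$, where $W$ is twice the Doppler frequency times the TC duration.

In TC $t$ the SU transmits with a covariance matrix $Q_t\succeq0$ and causes the interference power

$$J_t=\operatorname{tr}\big(H(t)Q_tH(t)^*\big).$$

The learning signals of [1] have rank one. As in [3], we allow any rank, since here the signals also carry data.

**Observation Constraint (OC).** After TC $t$, the SU observes only

$$B_t=\mathbf 1\{J_t\ge J_{t-1}\}\oplus z_t, \tag{2}$$

where $J_0=0$ and the flips $z_t$ are i.i.d. Bernoulli$(p)$, independent of $H$, with $0\le p<1/2$.

For $p=0$ this is the observation constraint of [1] with memory one. We write $c_p=1-h_2(p)$.

The SU knows $S$ and $p$, and chooses $Q_t$ from the earlier bits and its own randomness. Given $P\in[1,\infty]$, a strategy is *admissible* if

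$$\operatorname{tr}Q_t\le P\ \text{ for all } t,\qquad \limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb EJ_t\le1 .$$

Its *throughput* is

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\log\det(I+Q_t).$$

This is the Gaussian coding rate of an SU link with an identity channel and a receiver that knows $Q_t$. Any other fixed direct channel of full column rank changes it by a bounded amount. Let $\mathcal R_{\rm blind}$ be the supremum of the throughput over admissible strategies.

As a benchmark, replace the indicator in (2) by a bit chosen by a helper. The helper knows the entire past and future of $H$, the SU's randomness, and the earlier received bits. Let $\mathcal R_{\rm coop}$ be the resulting supremum. Clearly $\mathcal R_{\rm blind}\le\mathcal R_{\rm coop}$.

*Notation.* Logarithms are to base 2, $\|\cdot\|$ is the spectral norm, $\sigma_r$ is the $r$th singular value, and $\Lambda=1/W$. The projector onto the null space of $H(t)$ is $\Pi_t(H)$, and $\rho_t(H,H')=\|\Pi_t(H)-\Pi_t(H')\|$. The letter $C$ denotes constants that depend only on $n$, $r$ and $s_0$. We write $x\lesssim y$ if $x\le\Lambda^{O(1)}y$. All estimates hold for sufficiently large $\Lambda$, uniformly in $P$, with $n,r,s_0,p$ and the parameter $\delta$ below held fixed.

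## III. The One-Bit Null Space Tracking Algorithm

Fix $\delta\le1/10$ with $1/\delta$ an integer, and set

$$\kappa=\delta^3,\quad \gamma=\kappa^8,\quad \tau=2^{-\Lambda},\quad \omega=\frac{\Lambda}{\sqrt{\log\Lambda}},\quad L=\frac12\min\Big\{\log P,\frac{c_p\Lambda}{nr}\Big\}\le\frac\Lambda4 .$$

Note that $2^{\omega}$ exceeds every power of $\Lambda$, while $\omega=o(\Lambda)$.

The algorithm restarts in every *epoch* of $T=Nm$ TCs. An epoch consists of $N=\lceil\Lambda^{3/4}\rceil$ *blocks* of length $m$, where $m$ is the least multiple of $\gamma^{-2}$ that is at least $\Lambda^{3/2}$. By stationarity it suffices to study one epoch. A *channel* now means a sequence $H(1),\dots,H(T)$, and diameters refer to the norm $\max_t\|H(t)\|$.

### A. Regular Channels

Call $H$ *smooth* if $\|H(t)\|\le\Lambda$ for all $t$ and, on any two adjacent blocks, $H$ is within $\tau$ of a matrix polynomial in $t$ of degree at most $k=\lceil8\Lambda/\log\Lambda\rceil$. Suppose in addition that

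$$\sigma_r(H(t))\ge\Lambda^{-2}\quad\text{for all } t. \tag{3}$$

Orthogonal projectors $\Pi,\Pi'$ of equal rank satisfy $\|\Pi'-\Pi\|=\|(I-\Pi')\Pi\|$. Hence every orthogonal projector $\Pi$ of rank $d$ satisfies

$$\Lambda^{-2}\|\Pi_t(H)-\Pi\|\le\|H(t)\Pi\|\le\Lambda\|\Pi_t(H)-\Pi\|. \tag{4}$$

We will use the polynomial version of the null space projector,

$$A(X)=\det(XX^*)I-X^*\operatorname{adj}(XX^*)X .$$

It has degree $2r$ in the entries of $X$ and $\bar X$. For a smooth channel that satisfies (3), $A(H(t))$ equals $\Pi_t(H)$ times a scalar in $[\Lambda^{-4r},\Lambda^{2r}]$.

The first lemma shows that a null which is deep on part of a block stays deep nearby.

**Lemma 1.** Fix $\gamma'>0$. Let $H$ and $\tilde H$ be smooth, let $\tilde H$ satisfy (3), and let $x\ge\tau$. If $\|H(t)\Pi_t(\tilde H)\|\le x$ in at least $\gamma'm$ TCs of two adjacent blocks, then $\|H(t)\Pi_t(\tilde H)\|\le2^{\omega/2}x$ throughout both blocks.

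*Proof.* Replacing the channels by their polynomial approximations gives a matrix polynomial $f$ of degree at most $k'=(2r+1)k$ with $\|f(t)-H(t)A(\tilde H(t))\|\lesssim\tau$. Thus $\|f\|\lesssim x$ in the given TCs. Since $m/k'\to\infty$, we can pick $k'+1$ of them with consecutive gaps of at least $s=\gamma'm/(2k')$. Lagrange interpolation from these points increases the bound by a factor of at most

$$\sum_{i=0}^{k'}\frac{(2m/s)^{k'}}{i!\,(k'-i)!}=\frac{(4m/s)^{k'}}{k'!}\le(8e/\gamma')^{k'}=2^{o(\omega)}.\qquad\square$$

The next proposition bounds the number of bits needed to describe the null space block by block.

**Proposition 2.** The channel is smooth with probability $1-e^{-\Omega(\Lambda^2)}$. There is a set $\mathcal G$ of smooth channels satisfying (3), of probability $1-o(1)$, with the following properties for every integer $0\le\lambda\le\Lambda/4$ and $\epsilon=2^{-\lambda}$.

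(a) $\mathcal G$ can be partitioned into at most $2^{(3nrW\lambda+o(1))T}$ sets of diameter at most $\epsilon$.

(b) There are numbers $\nu_1,\dots,\nu_N$ with

$$\sum_b(\nu_b-2nrW\lambda m)_+\le C\kappa T \tag{5}$$

such that the following holds. Let $\mathcal K\subset\mathcal G$ have diameter at most $2^{-3\kappa\Lambda}$. Suppose that $\rho_t\le2\epsilon$ between any two of its members for all $t$ before block $b$. Then $\mathcal K$ can be partitioned into at most $2^{\nu_b}$ sets, within each of which $\rho_t\le\epsilon$ throughout block $b$.

*Proof.* See Appendix A.

We call the members of $\mathcal G$ *regular*. Fix a finite partition of $\mathcal G$ into sets of diameter at most $\tau$, with one *representative* in each.

### B. The Median Comparison

In block $b$ the SU holds a representative $\tilde H$, called the *incumbent*, and a *level* $\ell_b\in[0,L]$. With $\tilde\Pi_t=\Pi_t(\tilde H)$, it aims to maintain

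$$\|H(t)\tilde\Pi_t\|\le\Lambda2^{-\ell_b}\quad\text{throughout block } b. \tag{6}$$

It sends data with the covariance

$$Q_t=\alpha_t\Gamma_t(I+\Xi_t)\Gamma_t,\qquad\Gamma_t=(I-\tilde\Pi_t)+2^{\ell_b}\tilde\Pi_t . \tag{7}$$

Here $\Xi_t$ is a fresh random Hermitian matrix. Its $n^2$ coordinates in a fixed Frobenius-orthonormal basis are independent and uniform on $\lceil\Lambda\rceil$ equally spaced points from $0$ to $1/(2n)$. In particular $\|\Xi_t\|\le1/2$. Define

$$F_t(H)=H(t)\Gamma_t,\qquad y_t(H)=\operatorname{tr}\big(F_t(I+\Xi_t)F_t^*\big),\qquad \chi_t(H)=\frac{y_t(H)}{y_{t-1}(H)} .$$

Then $J_t=\alpha_ty_t(H)$. The SU computes a median $\theta_t$ of $\chi_t(H)$ under its posterior, defined below, and sets

$$\alpha_t=\alpha_{t-1}/\theta_t . \tag{8}$$

The comparison in (2) becomes $\mathbf 1\{\chi_t(H)\ge\theta_t\}$. In this way the SU's power control makes the PU answer a bisection query, as in Horstein's feedback scheme [10].

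### C. The Algorithm

To improve the incumbent, the SU draws a challenger from its posterior, in the manner of Thompson sampling [11], and tests it.

**Algorithm 1 (one epoch).** Set $\ell_0=0$ and take any representative as the incumbent. For $b=1,\dots,N$:

1. *Test phase (first $2\gamma m$ TCs).* If $\ell_{b-1}>L-\kappa\Lambda$, stay silent and declare no promotion. Otherwise draw a channel from the posterior, let $\check H$ be its representative, and put $\ell'=\ell_{b-1}+\kappa\Lambda+\omega$. In each of the $\gamma m$ consecutive pairs $(t-1,t)$, send $Q_{t-1}=\tau I$ and $Q_t=\tau2^{2\ell'}\Pi_t(\check H)$, and record $B_t$. Declare a *promotion* if more than half of these bits are $0$.
2. *Update.* After a promotion, set $\tilde H=\check H$ and $\ell_b=\ell_{b-1}+\kappa\Lambda$. Otherwise set $\ell_b=(\ell_{b-1}-\omega)_+$.
3. *Data phase.* Divide the remaining TCs into frames of length $1/\gamma$ and transmit (7). In the first TC of a frame set $\alpha_t=2^{-\omega}$. In the others, called *active* TCs, use (8) and record $B_t$.

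The *history* consists of the challengers $\check H$, the matrices $\Xi_t$ and the recorded bits. It takes finitely many values.

Let $\mathcal E_0$ be the event that $H$ is smooth and that, in every block, at most $(\frac14+\frac p2)\gamma m$ flips occur in the second TCs of the test pairs. Let $\mathcal E=\mathcal E_0\cap\{H\in\mathcal G\}$. These events do not depend on the SU's actions. By Proposition 2 and Hoeffding's inequality,

$$\Pr(\mathcal E_0^c)\le2^{-2\Lambda},\qquad\Pr(\mathcal E)=1-o(1).$$

The *posterior* is the law of $H$ given the history and $\mathcal E$. If the history has probability zero given $\mathcal E$, the SU stays silent for the rest of the epoch.

## IV. Optimal Throughput

We first show that the algorithm protects the PU at all times, including while it acquires the null space.

**Proposition 3.** Algorithm 1 always has $\operatorname{tr}Q_t\le2^{2L}\le P$, and its gains satisfy $2^{-2\omega}\le\alpha_t\le2^{-\omega/2}$. On $\mathcal E_0$, (6) holds in every block in which data is sent, and $J_t\le1/2$ in every TC. Consequently $\Pr(J_t>1)\le2^{-2/W}$ and $\mathbb EJ_t\le1$ for every $t$.

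*Proof.* We prove (6) on $\mathcal E_0$ by induction. It is trivial if $\ell_b=0$. Otherwise, in the absence of a promotion, it follows from Lemma 1 and (6) for block $b-1$. After a promotion, at least $(\frac14-\frac p2)\gamma m$ test pairs had $J_t<J_{t-1}$. In these pairs $\|H(t)\Pi_t(\check H)\|\le\sqrt r\,\Lambda2^{-\ell'}$, so Lemma 1 again gives (6).

The posterior is therefore carried by regular channels that satisfy (6). Since $\Gamma_t\succeq I$, such channels have

$$\|F_t\|\le2\Lambda,\qquad\sigma_r(F_t)\ge\Lambda^{-2},\qquad\Lambda^{-4}/2\le y_t\le6r\Lambda^2 . \tag{9}$$

Thus $\theta_t\in[\Lambda^{-7},\Lambda^7]$ whatever the true channel is. Frames have constant length, so the bounds on $\alpha_t$ and $\operatorname{tr}Q_t$ follow. The upper bounds in (9) need only smoothness and (6), so $J_t\le1/2$ in the data phases on $\mathcal E_0$.

The test signals have trace at most $n2^{-\Lambda/2+2\omega}$, so they obey the same power and interference bounds. Finally, $J_t\le2^{\Lambda/2}\|H(t)\|^2$ always, and the Cauchy–Schwarz inequality gives $\mathbb E[J_t;\mathcal E_0^c]\le C2^{-\Lambda/2}$. $\square$

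**Theorem 4.** Under (1) and the OC, for all sufficiently small $W$, Algorithm 1 is admissible and has throughput at least

$$d\min\Big\{\log P,\frac{c_p}{nrW}\Big\}-\frac{C\delta}{W}.$$

*Proof.* See Appendix B.

**Theorem 5.** Under (1), for all sufficiently small $W$,

$$\mathcal R_{\rm coop}\le d\min\Big\{\log P,\frac{c_p}{nrW}\Big\}+C\log\frac1W .$$

*Proof.* See Appendix C.

Since $\delta$ is arbitrary, the two theorems give the main result.

**Corollary 6.** Fix $n,r,s_0$ and $p$. As $W\to0$, uniformly in $P\in[1,\infty]$, both $\mathcal R_{\rm blind}$ and $\mathcal R_{\rm coop}$ equal

$$d\min\Big\{\log P,\frac{c_p}{nrW}\Big\}+o(1/W).$$

In particular, if $W\log P\to x\in(0,\infty)$, then $\mathcal R_{\rm blind}/\log P\to d\min\{1,c_p/(nrx)\}$.

The SU thus keeps all $d$ spatial degrees of freedom up to a Doppler bandwidth of about $c_p/(nr\log P)$, and no further. Equivalently, the sustainable null depth is asymptotically $3.01\,c_p/(nrW)$ dB.

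For comparison, suppose that the SU knew the previous null space exactly and treated the channel as frozen, sending $Q_t=\alpha\Pi_{t-1}(H)$ with constant $\alpha$. If $\varrho$ is the lag-one correlation of the fading, then $\mathbb EJ_t=\alpha rd(1-|\varrho|^2)=\Theta(\alpha W^2)$. The throughput would be at most $2d\log(1/W)+O(1)$. Noisy comparisons, used for prediction, raise this to order $1/W$.

The constant also differs from the one suggested by block fading. A subspace of dimension $d$ has $rd$ complex parameters, and describing one subspace every $1/W$ TCs would suggest a throughput of $c_p/(rW)$ at unlimited power. The true value is smaller by the factor $d/n$. Informally, the null spaces of a band-limited matrix determine that matrix up to a constant left factor, so all $nr$ of its entries must be paid for.

Theorem 4 uses comparisons of very fine resolution. The last theorem shows that the order $1/W$ does not depend on this. It covers a granular SINR measurement and bounded changes in the PU's own signal power between consecutive TCs, provided that the PU is interference limited.

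**Theorem 7.** Assume (1), and fix $\zeta>1$. Suppose that $B_t=1$ if $J_t>\zeta J_{t-1}$, that $B_t=0$ if $J_{t-1}>\zeta J_t$, and that $B_t$ is arbitrary otherwise. There is a constant $c_1=c_1(n,r,\zeta)>0$ such that, as $W\to0$, an admissible strategy attains a throughput of at least

$$\frac d4\min\Big\{\log P,\frac{c_1}W\Big\}-o(1/W).$$

*Proof.* See Appendix D.

## V. Summary and Future Research

This paper determined, to first order in slow band-limited Rayleigh fading, the throughput of an SU that observes only noisy one-bit comparisons of its interference. The throughput equals that of the best cooperative one-bit feedback. It is attained with an exponentially small probability of exceeding the interference limit in any TC.

Several problems remain. Our estimates require very small $W$, and we make no numerical claim at practical Doppler spreads. Both algorithms handle exponentially many channel hypotheses, so a tracker of polynomial complexity would be valuable. The optimal constant under coarse comparisons is unknown. Finally, both observation models depend only on the ratio $J_t/J_{t-1}$, and our test signals are very weak. A coarse measurement combined with a thermal noise floor would require a different test.

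## Appendix A: Proof of Proposition 2

Each entry of $H$ has a spectral representation $\int e^{2\pi ift}\,dZ(f)$ over $|f|\le W/2$. Suppose that every $e^{2\pi ift}$ in this band is approximated within $\eta$, on a set of TCs, by a member of a fixed linear space of sequences. Then the entry is approximated from that space with a Gaussian error of variance at most $\eta^2$ in each of these TCs.

*Smoothness and (3).* On two adjacent blocks, the Taylor polynomial of $e^{2\pi ift}$ has error at most $(2\pi eWm/k)^k\le\tau^3$. Gaussian tail bounds now show that $H$ is smooth with probability $1-e^{-\Omega(\Lambda^2)}$. The mean of the inverse complex Wishart matrix gives

$$\mathbb E\,\sigma_r(H(t))^{-2}\le\mathbb E\operatorname{tr}(H(t)H(t)^*)^{-1}=r/d. \tag{10}$$

Hence (3) fails with probability at most $rT\Lambda^{-4}=o(1)$.

*Effective dimension.* We use the self-truncating sampling series of [14]. Put $\beta=\kappa/(1+\kappa)$, $q=\lceil3\Lambda\rceil$, $u=(1+\kappa)Wt$ and $\nu=f/((1+\kappa)W)$, so that $|\nu|\le(1-\beta)/2$. With $\operatorname{sinc}v=\sin(\pi v)/(\pi v)$, the function $v\mapsto e^{2\pi i\nu v}\operatorname{sinc}^q(\beta(u-v)/q)$ has its spectrum in $[-1/2,1/2]$. The sampling theorem at $v=u$ gives

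$$e^{2\pi ift}=\sum_{l\in\mathbb Z}e^{2\pi i\nu l}\operatorname{sinc}^q\big(\beta(u-l)/q\big)\operatorname{sinc}(u-l).$$

The terms with $|u-l|>q/\beta$ have total modulus $O(\pi^{-q})$. On $1\le t\le j$ it therefore suffices to keep $D_j=(1+\kappa)Wj+O(\Lambda)$ terms.

Let $h(t)\in\mathbb C^n$ be the conjugate transpose of a row of $H(t)$, and let $\Sigma_j$ be the covariance of the stacked vector $(h(1);\dots;h(j))$. By the approximation above,

$$\text{the eigenvalues of }\Sigma_j\text{ beyond the largest }nD_j\text{ sum to at most }\tau^6. \tag{11}$$

Put $D=D_T=O(\Lambda^{5/4})$. Truncating the Karhunen–Loève expansion over the epoch gives $h=Ug+e$. Here $U$ is a fixed $nT\times nD$ matrix with $UU^*\preceq\Sigma_T$, the vector $g$ is standard complex Gaussian, and $\mathbb E\|e\|^2\le\tau^6$. With probability $1-o(1)$, every row satisfies

$$\|g\|\le\Lambda,\qquad\|e\|\le\tau. \tag{12}$$

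*The description rate.* Let $U_t$ be the $n$ rows of $U$ that belong to TC $t$, and let $\mathbf A_j$ be block diagonal with blocks $A(H(t))$, $t\le j$. Define

$$M_j(H)=I+\epsilon^{-2}\sum_{t\le j}U_t^*A(H(t))U_t,\qquad
\phi(j)=\mathbb E\log\det\big(I+\epsilon^{-2}\mathbf A_j^{1/2}\Sigma_j\mathbf A_j^{1/2}\big).$$

For fixed $H$, the logarithms of the principal minors of $I+\epsilon^{-2}\mathbf A_T^{1/2}\Sigma_T\mathbf A_T^{1/2}$ form a nondecreasing submodular set function. Apply submodularity to the intervals $[1,j]$ and $[2,j+1]$, and use stationarity. This gives $\phi(j+1)+\phi(j-1)\le2\phi(j)$. So $\phi$ is concave and nondecreasing, with $\phi(0)=0$.

We have $\mathbb EA(H(t))\preceq CI$. Jensen's inequality and (11) give

$$\phi(j)\le\log\det(I+C\epsilon^{-2}\Sigma_j)\le nD_j\big(2\lambda+O(\log\Lambda)\big).$$

Let $b_0=\lceil\kappa N\rceil$. Since $\Lambda^2=o(b_0m)$,

$$\frac{\phi(b_0m)}{b_0m}\le2n(1+\kappa)W\lambda+o(1). \tag{13}$$

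*Concentration.* We use the Carbery–Wright inequality [15, Theorem 8]. There is an absolute constant $C_0$ such that every nonzero real polynomial $f$ of degree at most $q'$ in independent standard Gaussian variables satisfies

$$\Pr\big(|f|\le x\,\mathbb E|f|\big)\le C_0\,q'x^{1/q'}\qquad(x>0).$$

Take $f=\det M_j(H)\ge1$ and $q'=2nrD$. Together with Markov's inequality, this gives, for $v>0$,

$$\Pr\big(|\ln f-\ln\mathbb Ef|>q'v\big)\le(C_0q'+1)e^{-v}.$$

Integrating yields $|\mathbb E\ln f-\ln\mathbb Ef|=O(D\log D)$. Moreover, $\det M_j$ is the determinant in the definition of $\phi(j)$ with $\Sigma_j$ replaced by the corresponding block of $UU^*$. Hence (11) gives

$$0\le\phi(j)-\mathbb E\log\det M_j\le C\epsilon^{-2}\tau^6.$$

Take $v=\ln^2\Lambda$ and a union bound. With probability $1-o(1)$,

$$|\log\det M_j(H)-\phi(j)|\le\Lambda^{4/3}=o(m)\quad\text{for all } j\le T\text{ and all }\lambda. \tag{14}$$

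Let $\mathcal G$ be the set of smooth channels that satisfy (3), (12) and (14).

*Part (a).* For each row, cover the ball $\|g\|\le\Lambda$ by $(3\Lambda^4/\epsilon)^{2nD}$ balls of radius $\epsilon\Lambda^{-3}$. Since $\|U\|\le\Lambda^2$, the resulting sets of channels have diameter at most $\epsilon$. The count follows from $D\le\frac32WT$.

*Part (b).* For $b=1$, cover the approximating polynomials on the first block with accuracy $\epsilon\Lambda^{-3}$ and use (4). This gives $\nu_1=O(k\Lambda)=o(T)$.

For $b\ge2$, fix $\hat H\in\mathcal K$. Put $\hat\Pi_t=\Pi_t(\hat H)$, $M=M_{(b-1)m}(\hat H)$ and $M'=M_{bm}(\hat H)\succeq M$. By (4) and (12), the coefficient vector of any row of any $H\in\mathcal K$ satisfies $g^*Mg\le K^2$, where $K\lesssim1$.

Take a maximal $\eta$-separated subset of this ellipsoid in the $M'$-norm, with $\eta=\Lambda^{-2r-3}$. The $M'$-balls of radius $\eta/2$ around its points are disjoint and lie in the $M$-ball of radius $K+\eta/2$. Comparing volumes, the subset has at most

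$$(1+2K/\eta)^{2nD}\,\frac{\det M'}{\det M}$$

points. Partition $\mathcal K$ according to the nearest point for each of the $r$ rows. By (14) and $D\log\Lambda=o(m)$, there are at most $2^{\nu_b}$ parts, where

$$\nu_b=r\big(\phi(bm)-\phi((b-1)m)\big)+o(m).$$

Let $H,H'$ lie in the same part, and let $t$ lie in block $b$. The definition of $M'$ gives

$$\|(H-H')(t)\hat\Pi_t\|\le2\sqrt r\,(\Lambda^{-3}\epsilon+\tau).$$

Lemma 1 and (4), applied to blocks $b-1$ and $b$, give $\rho_t(H',\hat H)\le2^\omega\epsilon$. Now

$$H(t)\Pi_t(H')=(H-H')(t)\hat\Pi_t+(H-H')(t)\big(\Pi_t(H')-\hat\Pi_t\big).$$

The last term has norm at most $2^{\omega-3\kappa\Lambda}\epsilon$. By (4), $\rho_t(H,H')\le\epsilon$.

Finally, (13) gives $\sum_{b\le b_0}\nu_b\le C\kappa T$. For $b>b_0$, concavity and (13) give $\nu_b\le(2nrW\lambda+C\kappa)m$. This proves (5). $\square$

## Appendix B: Proof of Theorem 4

Admissibility is Proposition 3. We may assume $L>3\delta\Lambda$, since otherwise the bound is trivial. Until the last paragraph, all probabilities are conditional on $\mathcal E$. This conditioning does not affect the matrices $\Xi_t$ or the flips in the data phases.

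For an active TC $t$, let $\mathcal F_t$ be the history just before $B_t$, including $\Xi_t$. Put

$$\xi=2^{-2\kappa\Lambda},\qquad\pi_t=\Pr\big(|\chi_t(H)-\theta_t|\le\xi\mid\mathcal F_t\big),\qquad e_b=\mathbf 1\{\ell_b\le L-\kappa\Lambda\}.$$

We first show that the comparisons are seldom near ties. Frequent near ties would mean that the posterior is concentrated, which would force more promotions than can occur.

**Lemma 8.** $\displaystyle\sum_b\ \sum_{t\text{ active in }b}\mathbb E\big[e_b\sqrt{\pi_t}\big]\le(\kappa+o(1))T$.

*Proof.* Fix an active $t$ in block $b<N$. Draw $H'$ from the posterior given $\mathcal F_t$, using auxiliary randomness. This posterior does not depend on $\Xi_t$, so $\Xi_t$ is independent of $H$, $H'$ and the earlier history. Write $F=F_t(H)$ and $F'=F_t(H')$. Then

$$\chi_t(H)-\chi_t(H')=\operatorname{tr}\big(\Theta(I+\Xi_t)\big),\qquad\Theta=\frac{F^*F}{y_{t-1}(H)}-\frac{F'^*F'}{y_{t-1}(H')}.$$

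If $\|\Theta\|_F>8n^2\Lambda\xi$, some coordinate of $\Theta$ exceeds $8n\Lambda\xi$ in modulus. Given the other coordinates of $\Xi_t$, at most one value of the corresponding coordinate makes $|\chi_t(H)-\chi_t(H')|\le2\xi$. That event then has probability at most $W$.

Suppose instead that $\|\Theta\|_F\le8n^2\Lambda\xi$. Let $v$ be a unit null vector of $H'(t)$, and let $w=\Gamma_t^{-1}v$. By (4) and (6) for $H'$, we have $\|w\|\lesssim2^{-\ell_b}$. Since $F'w=0$, (9) gives

$$\|H(t)v\|=\|Fw\|\le\Lambda^2\|F^*Fw\|=\Lambda^2y_{t-1}(H)\|\Theta w\|\lesssim2^{-\ell_b}\xi .$$

Hence $\rho_t(H,H')\le a_b$, where $a_b=2^{\omega-\ell_b}\xi$. Given $\mathcal F_t$, the values $\chi_t(H)$ and $\chi_t(H')$ are both within $\xi$ of $\theta_t$ with probability $\pi_t^2$. Therefore

$$\mathbb E[e_b\pi_t^2]\le W+u_t,\qquad u_t=\Pr\big(e_b=1,\ \rho_t(H,H')\le a_b\big). \tag{15}$$

When $e_b=1$, let $H''$ be the channel drawn at the start of block $b+1$. Given $H'$ and the history at the end of block $b$, the channels $H$ and $H''$ are i.i.d. Let $\mu$ be the conditional probability that $\rho_t(H,H')\le a_b$. The triangle and Cauchy–Schwarz inequalities give

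$$v_t:=\Pr\big(e_b=1,\ \rho_t(H,H'')\le2a_b\big)\ge\mathbb E[e_b\mu^2]\ge u_t^2 . \tag{16}$$

Suppose that $e_b=1$ and that $\rho_t(H,H'')\le2a_b$ in at least $\gamma m$ TCs of block $b$. The representative $\check H$ of $H''$ satisfies $\rho_t(H'',\check H)\le\Lambda^2\tau\le a_b$. By (4) and Lemma 1,

$$\|H(t)\Pi_t(\check H)\|\le2^{2\omega-\ell_b}\xi$$

throughout block $b+1$. Every test pair of that block then has $J_t/J_{t-1}\le r\Lambda^42^{6\omega-2\kappa\Lambda}<1$. Fewer than half of the test bits are flipped, so a promotion occurs.

A promotion raises the level by $\kappa\Lambda$. Any other block lowers it by at most $\omega$, and the level never exceeds $L$. There are thus at most $(L+N\omega)/(\kappa\Lambda)=o(N)$ promotions in an epoch. It follows that $\sum_tv_t\le(\gamma+o(1))T$. By (15), (16) and Jensen's inequality, the sum in the lemma over $b<N$ is at most $(\gamma^{1/8}+o(1))T$. The last block adds at most $m=o(T)$. $\square$

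Fix an integer $\lambda\in[L-2\delta\Lambda,L-\delta\Lambda]$ and put $\epsilon=2^{-\lambda}$. Call block $b$

- *low* if $\ell_b\le\lambda-3\kappa\Lambda$,
- *high* if $\ell_b\ge\lambda+\kappa\Lambda$,
- *middle* otherwise.

Let $N_{\rm lo}$ and $N_{\rm mid}$ be the expected numbers of low and middle blocks. The algorithm does not depend on $\lambda$, and a block is middle for at most $4\kappa\Lambda+1$ values of $\lambda$. We can therefore choose $\lambda$ so that

$$N_{\rm mid}\le5\kappa N/\delta. \tag{17}$$

We now construct a description of the null spaces with accuracy $\epsilon$. High blocks add nothing to it. In a low block, the SU learns more about the description than the block adds to it. This will show that low blocks are rare.

*The description.* Let $\mathcal F^b$ be the history at the start of the data phase of block $b$, and let $\mathcal F^{N+1}$ be the final history. Let $Z_0$ be the set that contains $H$ in the partition of Proposition 2(a) with exponent $\lceil3\kappa\Lambda\rceil$. Its entropy satisfies $\operatorname{Ent}(Z_0)\le C\kappa T$.

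Write $Z^b=(Z_0,\dots,Z_b)$. We define $Z_b$ recursively, together with projectors $\hat\Pi_t$ on block $b$. These projectors are functions of $(Z^b,\mathcal F^b)$ and satisfy $\|\hat\Pi_t-\Pi_t(H)\|\le\epsilon$.

In a high block, let $Z_b$ be constant and take $\hat\Pi_t=\tilde\Pi_t$. This is accurate enough by (4) and (6).

In any other block, let $\mathcal K$ consist of the channels in $Z_0$ whose projectors are within $\epsilon$ of $\hat\Pi_t$ in all earlier blocks. This set contains $H$. Partition it by Proposition 2(b), let $Z_b$ be the index of the part that contains $H$, and take $\hat\Pi_t$ from a fixed member of that part. By (5),

$$\sum_b\operatorname{Ent}(Z_b\mid Z^{b-1},\mathcal F^b)\le2nrW\lambda m\,(N_{\rm lo}+N_{\rm mid})+C\kappa T. \tag{18}$$

*Information in a low block.* Since $H(t)\Pi_t(H)=0$,

$$F_t(H)=H(t)(I-\tilde\Pi_t)+2^{\ell_b}H(t)\big(\tilde\Pi_t-\Pi_t(H)\big)\tilde\Pi_t .$$

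Replace $H(t)$ by the value of a fixed member of $Z_0$, and replace $\Pi_t(H)$ by $\hat\Pi_t$. As $2^{\ell_b}\|\tilde\Pi_t-\Pi_t(H)\|\lesssim1$, the error in a low block is

$$\lesssim2^{-3\kappa\Lambda}+2^{\ell_b}\epsilon\lesssim2^{-3\kappa\Lambda}.$$

By (9), the pair $(Z^b,\mathcal F_t)$ then determines $\chi_t(H)$ to within $\xi$ for each active $t$. It therefore predicts $\mathbf 1\{\chi_t(H)\ge\theta_t\}$ with error probability at most $\pi_t$, given $\mathcal F_t$.

Fix a value of $\mathcal F_t$ for which the block is low. Since $\theta_t$ is a median, $B_t=1$ has probability between $\frac12$ and $\frac12+\pi_t$, so $B_t$ has entropy at least $1-2\pi_t$. Its conditional entropy given $Z^b$ is at most $h_2(p)+2\sqrt{\pi_t}$, because $h_2(x)\le2\sqrt x$. Low blocks have $e_b=1$, and mutual information is nonnegative for every value of $\mathcal F_t$. Hence

$$\mathsf I(Z^b;B_t\mid\mathcal F_t)\ge c_p\Pr(b\text{ is low})-4\,\mathbb E[e_b\sqrt{\pi_t}]. \tag{19}$$

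*The balance.* By the chain rule,

$$\operatorname{Ent}(Z^b\mid\mathcal F^{b+1})\le\operatorname{Ent}(Z^{b-1}\mid\mathcal F^b)+\operatorname{Ent}(Z_b\mid Z^{b-1},\mathcal F^b)-\sum_{t\text{ active in }b}\mathsf I(Z^b;B_t\mid\mathcal F_t).$$

Sum over $b$ and use $\operatorname{Ent}(Z^N\mid\mathcal F^{N+1})\ge0$. Each block has at least $(1-3\gamma)m$ active TCs, so (18), (19) and Lemma 8 give

$$c_pN_{\rm lo}\le2nrW\lambda\,(N_{\rm lo}+N_{\rm mid})+C\kappa N .$$

The choice of $\lambda$ ensures that $2nrW\lambda\le c_p-\delta$. Thus $\delta N_{\rm lo}\le N_{\rm mid}+C\kappa N$. With (17) and $\kappa=\delta^3$, we obtain $N_{\rm lo}\le C\delta N$.

A block that is not low has $\ell_b\ge L-3\delta\Lambda$. In its data phase $Q_t\succeq2^{2\ell_b-2\omega-1}\tilde\Pi_t$, so

$$\log\det(I+Q_t)\ge d\,(2L-6\delta\Lambda-2\omega-1).$$

The data phases occupy a fraction $1-2\gamma$ of the time, the rate is always nonnegative, and $\Pr(\mathcal E)=1-o(1)$. The throughput is therefore at least $2dL-C\delta\Lambda$. $\square$

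## Appendix C: Proof of Theorem 5

In this appendix $T$ is an arbitrary horizon. Put $\Delta=\lceil d\Lambda/n\rceil+1$ and $w=W\Delta$, so that $d/n+W\le w<1$. Let $\mathcal T$ be the set of $t\le T$ in one residue class modulo $\Delta$, and let $K=|\mathcal T|$.

Let $\Sigma$ be the covariance of the stacked vector $(h(t))_{t\in\mathcal T}$, with $h$ as in Appendix A. Let the columns of $V_t$ be an orthonormal basis of the null space of $H(t)$, and let $V$ be block diagonal with blocks $V_t$.

The sampled fading occupies only a fraction $w$ of the frequency circle, so $\Sigma$ is nearly singular for large $K$. The main point is that its compression to the random null spaces has a large determinant.

**Lemma 9.** $\mathbb E\log\det(V^*\Sigma V)\ge-CK\log\Lambda$.

*Proof.* Index the samples by $j=1,\dots,K$. The sampled entries have spectral density at least $s_0$ on $|f|<w/2$. For $X=[X_1\ X_2]$ with $X_1$ square, set

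$$Y(X)=\begin{bmatrix}-\operatorname{adj}(X_1)X_2\\ \det(X_1)I_d\end{bmatrix}.$$

This is a holomorphic homogeneous polynomial of degree $r$. Its columns span the null space of $X$ whenever $\det X_1\ne0$. Let $\mathbf Y$ be block diagonal with blocks $Y_j=Y(H(j))$, and let $\psi(H)=\log\det(\mathbf Y^*\Sigma\mathbf Y)$. Almost surely,

$$\psi(H)=\log\det(V^*\Sigma V)+\sum_j\log\det(Y_j^*Y_j).$$

The positive part of each term in the sum has mean at most $C$. It thus suffices to bound $\mathbb E\psi(H)$ from below. We evaluate $\psi$ on one explicit channel, and pass to the Gaussian channel by subharmonicity, a device due to Herman [12].

Define $H_0(j)$ by the entries

$$[H_0(j)]_{a,a+l}=(-1)^l\binom dl e^{-2\pi i(l-d/2)j/n},\qquad1\le a\le r,\quad0\le l\le d,$$

and zeros elsewhere. Its leading $r\times r$ block is triangular with a unimodular diagonal. Let $G$ be the $n\times d$ Vandermonde matrix with rows $g_a=(1,a,\dots,a^{d-1})$, and let $E_j=\operatorname{diag}(e^{2\pi iaj/n})_{a=1}^n$.

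The $d$th difference annihilates polynomials of degree below $d$, so $H_0(j)E_jG=0$. Hence $Y(H_0(j))=E_jGR_j$ for a square matrix $R_j$. Comparing the last $d$ rows shows that $|\det R_j|$ is a positive constant.

The process $G^*E_j^*h(j)$ is stationary. Its spectral density matrix is a combination of the matrices $g_a^*g_a$, whose weights are the sampled spectrum shifted by $a/n$. As $w>d/n$, at least $d$ of these weights are at least $s_0$ at almost every frequency. Any $d$ rows of $G$ are linearly independent. The spectral density, and hence the covariance of any $K$ consecutive samples, is therefore at least $I/C$. This gives $\psi(H_0)\ge-CK$.

Let $x(j)$ be a circularly symmetric stationary Gaussian process with spectral density $s_0/(nr4^d)$ on $|f|\le W/2$ and zero elsewhere. Put $H^{(1)}(j)=x(j)H_0(j)$. Each entry of $H^{(1)}$ has spectral density at most $s_0/(nr)$, supported in $|f|\le w/2$. By the Cauchy–Schwarz inequality over the $nr$ entries, the covariance of $H^{(1)}$ is dominated by that of $H$. Thus $H$ has the law of $H^{(1)}+H^{(2)}$, where $H^{(2)}$ is an independent circularly symmetric Gaussian array.

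By the Cauchy–Binet formula, $\psi$ is the logarithm of a sum of squared moduli of holomorphic polynomials. So $z\mapsto\psi(H^{(1)}+zH^{(2)})$ is subharmonic, and $\psi(H)$ has an integrable positive part. Averaging over $|z|=1$ and using homogeneity,

$$\mathbb E\psi(H)\ge\mathbb E\psi(H^{(1)})=\psi(H_0)+rd\sum_j\mathbb E\log|x(j)|^2\ge-CK\log\Lambda,$$

since $x(j)$ has variance $W/C$. $\square$

Consider any admissible cooperative strategy. Let $\mathcal B$ consist of $B_1,\dots,B_T$ and the SU's randomness. Each $B_t$ has entropy at most one, and entropy at least $h_2(p)$ given $H$ and everything earlier. Hence $\mathsf I(H;\mathcal B)\le c_pT$.

Put $\bar Q_t=I+Q_t$ and $\bar J_t=\operatorname{tr}(H(t)\bar Q_tH(t)^*)$, so that $\mathbb E\bar J_t=\mathbb EJ_t+nr$. Let $\bar Q$ be block diagonal with blocks $\bar Q_t$, $t\in\mathcal T$. For deterministic $\bar Q$, the Gaussian integral over the $r$ independent rows is

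$$\mathbb E\exp\Big(-\sum_{t\in\mathcal T}\bar J_t\Big)=\det(I+\Sigma\bar Q)^{-r}.$$

Since $\bar Q$ is a function of $\mathcal B$, the Donsker–Varadhan inequality gives

$$c_pT\ge r\,\mathbb E\log\det(I+\Sigma\bar Q)-(\log e)\sum_{t\in\mathcal T}\mathbb E\bar J_t. \tag{20}$$

Write $\Pi=\Pi_t(H)$ and $a_t=2+2\bar J_t/\sigma_r(H(t))^2$. We have $\operatorname{tr}((I-\Pi)\bar Q_t)\le\bar J_t/\sigma_r(H(t))^2$ and $\bar Q_t\succeq I$. So for every vector $v$,

$$\|\bar Q_t^{1/2}\Pi v\|^2\le2\|\bar Q_t^{1/2}v\|^2+2\|\bar Q_t^{1/2}(I-\Pi)v\|^2\le a_t\|\bar Q_t^{1/2}v\|^2 .$$

Thus $\bar Q_t\succeq V_tM_tV_t^*$, where $M_t=V_t^*\bar Q_tV_t/a_t$. Fischer's inequality also gives

$$\det\bar Q_t\le a_t^{\,r}\det(V_t^*\bar Q_tV_t)=a_t^{\,n}\det M_t. \tag{21}$$

With $M$ block diagonal with blocks $M_t$, we conclude that

$$\det(I+\Sigma\bar Q)\ge\det(I+MV^*\Sigma V)\ge\det(V^*\Sigma V)\prod_{t\in\mathcal T}a_t^{-n}\det\bar Q_t .$$

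Since $a_t\le2(1+\bar J_t)(1+\sigma_r(H(t))^{-2})$, (10) gives $\mathbb E\log a_t\le C(1+\mathbb EJ_t)$. Substituting in (20) and using Lemma 9,

$$r\sum_{t\in\mathcal T}\mathbb E\log\det(I+Q_t)\le c_pT+C\sum_{t\in\mathcal T}(\log\Lambda+\mathbb EJ_t).$$

Add these inequalities over the $\Delta$ residue classes, divide by $rT$, and let $T\to\infty$. The throughput is at most

$$\frac{c_p\Delta}r+C\log\Lambda\le\frac{d\,c_p}{nrW}+C\log\Lambda .$$

Finally, (21) gives $\det\bar Q_t\le a_t^{\,r}(1+P)^d$, so the throughput is also at most $d\log P+C$. $\square$

## Appendix D: Proof of Theorem 7

We use the epochs and blocks of Section III with $\delta=1/10$, and a weighted elimination rule in the spirit of [13]. Let $\lambda=\lfloor\frac12\min\{\log P,c_1\Lambda\}\rfloor$ and $\epsilon=2^{-\lambda}$, with $c_1\le1/2$ chosen below. We may assume $\lambda\ge2\omega$, since otherwise silence attains the bound.

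Let $\mathcal N$ contain one channel from each set of Proposition 2(a), and give each the initial weight one. If $H\in\mathcal G$, let $H^\circ\in\mathcal N$ be the member from the set that contains $H$.

Choose a constant $K$ such that, with probability at least $0.99$, all singular values of $H(t-1)$ and $H(t)$ lie in $[2/K,K/2]$. Call a member of $\mathcal N$ *well conditioned* at $t$ if its singular values at $t-1$ and $t$ lie in $[1/K,K]$.

A *test* of the ball with center $\Pi$ and radius $s\in[\epsilon,2]$, in the space of rank-$d$ projectors, sends $Q_{t-1}=\tau(K_1s)^2I$ and $Q_t=\tau\Pi$. If $H^\circ$ is well conditioned and $x=\|\Pi_t(H^\circ)-\Pi\|$, then

$$\frac xK-\epsilon\le\|H(t)\Pi\|_F\le\sqrt r\,(Kx+\epsilon),\qquad\frac1{2K}\le\|H(t-1)\|_F\le2K\sqrt r .$$

We can thus fix constants $K_1,K_2$ such that $B_t=0$ when $x\le s$, and $B_t=1$ when $x>K_2s$. A ball of radius $K_2s$ is covered by a constant number $K_3$ of balls of radius $s/2$. Put $c_0=1/(4K_3)$.

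The first half of each block consists of $m/4$ pairs of TCs. In each pair the SU acts as follows.

1. If the well-conditioned members carry less than half of the total weight, it multiplies the other weights by $1-c_0$ and stays silent.
2. Otherwise it finds the least $s\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ for which the well-conditioned members with projectors in some ball of radius $s$ carry at least a fraction $c_0$ of the total weight. It tests that ball.
3. After a test with $B_t=1$, it deletes the well-conditioned members inside the ball. After a test with $B_t=0$, it deletes the well-conditioned members farther than $K_2s$ from the center.

If no member remains, the SU is silent for the rest of the epoch.

Call a pair a *hit* if a test with $s=\epsilon$ returns $B_t=0$. Every other pair multiplies the total weight by at most $1-c_0/2$. The only case to check is $s>\epsilon$ with $B_t=0$. There, by the minimality of $s$, the well-conditioned members within $K_2s$ of the center carry at most a fraction $K_3c_0=1/4$ of the weight, so at least a quarter is deleted.

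If $H\in\mathcal G$, then $H^\circ$ is never deleted. Let $n_1$ count the pairs at which it is not well conditioned, and let $n_2$ count the pairs that are not hits. Then $(1-c_0)^{n_1}\le|\mathcal N|(1-c_0/2)^{n_2}$, and so

$$n_2\le4n_1+(2/c_0)\ln|\mathcal N| .$$

There are $T/4$ pairs, and $\mathbb E[n_1;H\in\mathcal G]\le0.01\,T/4$. By Proposition 2(a), a sufficiently small $c_1$ makes the last term at most $0.2\,T/4$. Hence, in expectation, a fraction at least $0.52-o(1)$ of the blocks have $H\in\mathcal G$ and at least $m/8$ hits.

In a block with at least $m/8$ hits, the SU looks for a channel $\tilde H$ in the original set $\mathcal N$ whose projector is within $2^{\omega/4}\epsilon$ of the tested center at every hit. If it finds one, it sends

$$Q_t=2^{2\lambda-3\omega}\,\Pi_t(\tilde H)$$

in the second half of the block. In all other cases it is silent in that half.

For smooth $H$, a hit implies $J_t\le\zeta J_{t-1}$, and hence $\|H(t)\Pi\|\lesssim\epsilon$. By (4), $H^\circ$ is then a valid choice of $\tilde H$ whenever $H\in\mathcal G$. The throughput is therefore at least $\frac d4(2\lambda-3\omega)$, as required.

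The power limit always holds. For any smooth $H$ and any valid $\tilde H$, we have $\|H(t)\Pi_t(\tilde H)\|\le2^{\omega/2}\epsilon$ at the hits. Lemma 1 gives the bound $2^{\omega}\epsilon$ on the whole block, so $J_t\le r2^{-\omega}$ during data transmission. The tests also have $J_t\le1/2$. Channels that are not smooth contribute $o(1)$ to $\mathbb EJ_t$, as in Proposition 3. The strategy is thus admissible. $\square$
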